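# A Sharp Hierarchy of Optimality Conditions for Group-Sparse Problems with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers the minimization of a smooth function under a group-sparsity constraint or penalty when the groups are tied together by linear constraints, or by a convex term, of rank $k$. For untied groups, Beck and Hallak proved that partial coordinate-wise optimality implies $L$-stationarity. Their proof uses an explicit formula for the proximal mapping, which becomes NP-hard to compute once a single linear equation is added. We show that the implication survives. If the coupled groups range over convex cones, then a support-optimal point that passes one test, in which at most $p>k$ groups enter and at most $p$ leave, is $L$-stationary for all $L\ge \frac{p}{p-k}L_f$. The factor is best possible for every $p>k$, and no factor suffices for $p\le k$. The case $k=0$, $p=1$ gives the theorem of Beck and Hallak, with their group Lipschitz constant and without their convexity assumption. For coupled groups in general convex sets containing the origin, we prove a sharp variant in which the loss falls on the sparsity level.

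## 1 Introduction

In group-sparse models the decision variables are divided into groups, and only a few groups are allowed to be nonzero. Such problems are usually intractable, so methods for them are judged by the necessary optimality conditions that their outputs satisfy. Two kinds of conditions are common. The first, $L$-stationarity, describes the fixed points of the proximal gradient method with stepsize $1/L$. The second, coordinate-wise optimality, describes the points that cannot be improved by a small change of support.

Beck and Eldar [4] showed that under a plain sparsity constraint the second kind is the more restrictive. Beck and Hallak extended this hierarchy to symmetric sets [5, 6], and then to group sparsity over a product of convex sets [7]. In the latter setting they proved that $L$-partial coordinate-wise optimality implies $L$-stationarity whenever $L$ is at least the two-group Lipschitz constant $L_f^G$ [7, Theorem 4.16]. A related hierarchy for penalized group regression appears in [9]. The recent papers [8, 12] study stationarity under partitioned cardinality constraints and over symmetric sets.

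The hierarchies of [4, 5, 6, 7] rely on separability or symmetry, which reduce the proximal mapping to sorting; see also [10]. A budget shared by several sectors, or a bound on the expected return of a portfolio, generally destroys both properties. For general constraints, the available conditions include neighborhood stationarity [11] and Lagrangian stationarity [15]. The latter is necessary under a constraint qualification, with a stepsize that depends on the point. We know of no earlier result that derives $L$-stationarity, with a constant independent of the point, from a coordinate-wise condition under arbitrary linear constraints.

In this work we prove such a result and determine its exact constant. Let the coupling have rank $k$, and let up to $p$ groups enter the support and up to $p$ leave it. The cost of the coupling is the factor

$$\theta=\frac{p}{p-k},$$

whatever the dimension, the sparsity level and the conditioning of the constraints. When the coupled groups range over convex cones, $\theta$ multiplies $L$. When they range over convex sets containing the origin, $L$ is unchanged, and a competitor is charged $\theta-1$ extra groups per exchanged group. The remaining groups may range over arbitrary closed sets, and no constraint qualification is needed.

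The proof shrinks a large improving move and rounds it to a small one. The principle that $k$ equations leave about $k$ fractional terms underlies Shapley–Folkman estimates [2, 14], and was applied to sparse programs in [1]. Its analogue in convex coordinate descent is the use of $k+1$ coordinates at a time [13]. Here the rounding loss has to be recovered in full, since stationarity is an exact condition. We recover it by dilating the entering groups, and by an average of leverage scores of the kind used in column subset selection [3].

**Paper layout.** Section 1.1 states the model, and Section 2 contains the smoothness assumption and a rounding lemma. Section 3 proves a local-to-global theorem for the proximal mapping, from which Section 4 derives the hierarchy (Theorem 4.5). A method is given in Section 5. Section 6 shows that the constants are sharp and that the assumptions on the coupled groups are needed.

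**Notation.** The norm is Euclidean, $\delta_C$ is the indicator function of a set $C$, and $\mathrm{prox}_h(\mathbf x)$ is the set of minimizers of $h(\cdot)+\frac12\|\cdot-\mathbf x\|^2$. For a vector $\boldsymbol\xi$ and an index set $I$, we write $\xi(I)=\sum_{i\in I}\xi_i$.

### 1.1 Problem Formulation

#### 1.1.1 Groups Notation

Let $G_1,\dots,G_m$ be a partition of $\{1,\dots,n\}$. The subvector of $\mathbf x$ indexed by $G_i$ is denoted by $\mathbf x_i$, and the group support is $I_1(\mathbf x)=\{i:\mathbf x_i\ne\mathbf 0\}$. Given a positive integer $s$ and sets $D_i\subseteq\mathbb R^{|G_i|}$, put

$$C_s=\{\mathbf x:|I_1(\mathbf x)|\le s\},\qquad B=\prod_{i=1}^m(D_i\cup\{\mathbf 0\}).$$

For $S,T\subseteq\{1,\dots,m\}$ and an integer $p\ge1$, define

$$X(T)=\{\mathbf y:\ \mathbf y_i\in D_i\ (i\in T),\ \ \mathbf y_i=\mathbf 0\ (i\notin T)\},$$

$$\Delta(S,T)=\max\{|S\setminus T|,|T\setminus S|\},\qquad \mathcal N_p(S)=\{T:|T|\le s,\ \Delta(S,T)\le p\}.$$

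#### 1.1.2 Problem Formulation

Our model is

$$\min_{\mathbf x}\ F(\mathbf x)\equiv f(\mathbf x)+h(\mathbf x),\qquad h(\mathbf x)\equiv\lambda|I_1(\mathbf x)|+\delta_{B\cap C_s}(\mathbf x)+\psi(\mathbf{Ax}).\tag{P}$$

Group $i$ is called *free* if all columns of $\mathbf A$ indexed by $G_i$ vanish, and *coupled* otherwise.

**Example 1.1** (separable problems)**.** For $\mathbf A=\mathbf 0$ and $\psi=0$, all groups are free and (P) is the model of [7].

**Example 1.2** (linear constraints)**.** Taking $\psi$ to be the indicator of a polyhedron imposes linear equations and inequalities. For instance, a long-only portfolio in at most $s$ sectors, with $\mathbf 1^T\mathbf x=1$ and a lower bound on the expected return, has $D_i=\mathbb R_+^{|G_i|}$ and $\operatorname{rank}\mathbf A\le2$.

**Standing notation and assumptions**

- $f$ is continuously differentiable, $\lambda\ge0$, and $\operatorname{dom}h\neq\emptyset$.
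- $\psi$ is proper, closed and convex, and $k=\operatorname{rank}\mathbf A$.
- Every $D_i$ is nonempty and closed. If group $i$ is coupled, then $D_i$ is also convex and contains $\mathbf 0$.
- $p\ge1$ is an integer, and $\theta=p/(p-k)$ when $p>k$.

## 2 Mathematical Preliminaries

### 2.1 The Descent Constant

In Sections 4 and 5 we assume that there is a constant $L_f^{(p)}\ge0$ such that

$$f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\frac{L_f^{(p)}}2\|\mathbf y-\mathbf x\|^2\tag{2.1}$$

whenever $\mathbf x,\mathbf y\in\operatorname{dom}h$ differ in at most $2p$ free groups and in any number of coupled groups. If $\nabla f$ is $L_f$-Lipschitz, the descent lemma allows $L_f^{(p)}=L_f$.

The constant $L_f^G$ of [7] is the largest Lipschitz constant of a partial gradient of $f$ with respect to two groups, the other groups being held fixed. With this constant, the inequality in (2.1) holds for all pairs that differ in at most two groups [7, Lemma 2.3]. Hence we may take $L_f^{(1)}=L_f^G$ when $\mathbf A=\mathbf 0$.

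### 2.2 A Rounding Lemma

**Lemma 2.1** (rounding)**.** *Let $p>k$, and let $I,J$ be disjoint finite sets. Let $\mathbf V$ be a linear map of rank at most $k$ on $\mathbb R^{I\cup J}$, and let $\chi$ be an affine function on that space. Put $\nu(\boldsymbol\xi)=\xi(J)-\xi(I)+k$. Suppose that $\bar{\boldsymbol\xi}\in[0,1]^{I\cup J}$ satisfies $\bar\xi(I)\le p$ and $\bar\xi(J)\le p-k$. Then there is $\boldsymbol\xi\in[0,1]^{I\cup J}$ with*

$$\mathbf V\boldsymbol\xi=\mathbf V\bar{\boldsymbol\xi},\qquad\chi(\boldsymbol\xi)\le\chi(\bar{\boldsymbol\xi}),\qquad\lfloor\nu(\bar{\boldsymbol\xi})\rfloor\le\nu(\boldsymbol\xi)\le\lceil\nu(\bar{\boldsymbol\xi})\rceil,$$

*for which the sets $I^*=\{i\in I:\xi_i=1\}$ and $J^*=\{j\in J:\xi_j>0\}$ satisfy*

$$|I^*|\le p,\qquad|J^*|\le p,\qquad|J^*|-|I^*|\le\nu(\boldsymbol\xi).$$

*Proof.* Consider the polytope in $[0,1]^{I\cup J}$ defined by $\mathbf V\boldsymbol\xi=\mathbf V\bar{\boldsymbol\xi}$ and the counting constraints

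$$\xi(I)\le p,\qquad\xi(J)\le p-k,\qquad\lfloor\nu(\bar{\boldsymbol\xi})\rfloor\le\nu(\boldsymbol\xi)\le\lceil\nu(\bar{\boldsymbol\xi})\rceil.$$

It contains $\bar{\boldsymbol\xi}$. Let $\boldsymbol\xi$ be a vertex that minimizes $\chi$, and let $E=\{l:0<\xi_l<1\}$. Clearly $|I^*|\le\xi(I)\le p$.

We have $|E\cap J|\le k+1$. Otherwise some nonzero vector in $\ker\mathbf V$ is supported on $E\cap J$ and has zero sum, and $\boldsymbol\xi$ can be moved along it in both directions. If $E\cap J\ne\emptyset$, then at most $p-k-1$ coordinates in $J$ equal one, so $|J^*|\le p$. If $E\cap J=\emptyset$, then $|J^*|=\xi(J)\le p$.

Finally, $|J^*|-|I^*|=\xi(J)-\xi(I)+\eta$, where

$$\eta=\sum_{i\in E\cap I}\xi_i+\sum_{j\in E\cap J}(1-\xi_j).$$

We must show that $\eta\le k$. Each of the $|E|$ terms lies in $(0,1)$, which settles the case $|E|\le k$. Since $\boldsymbol\xi$ is a vertex, the tight counting constraints, restricted to the coordinates in $E$, have rank at least $|E|-k$. This rank is at most two, so two cases remain.

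If $|E|=k+1$, some tight counting constraint involves a coordinate of $E$. The terms of $\eta$ that it involves sum to an integer, which is smaller than their number. Hence $\eta\le|E|-1=k$.

If $|E|=k+2$, the rank is two. Then $E$ meets both $I$ and $J$, and both $\xi(I)$ and $\xi(J)$ are integers. Each of the two sums in $\eta$ is therefore an integer smaller than its number of terms, and $\eta\le|E|-2=k$. □

## 3 The Coupled Group-Sparse Proximal Mapping

Unless P = NP, the sorting formula of [7, Theorem 3.2] has no efficient counterpart even for $k=1$. To see this, take singleton groups, $D_i=\mathbb R$, $\lambda=0$, $s\le n$, and one equation $\mathbf a^T\mathbf y=b$. Every feasible $\mathbf y$ satisfies $\|\mathbf y-\mathbf 1\|^2\ge n-s$, with equality exactly when $\mathbf y$ is binary with $s$ ones. Computing the projection of $\mathbf 1$ therefore decides whether $s$ entries of $\mathbf a$ sum to $b$.

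We will show that membership in the proximal mapping can nevertheless be certified locally, at the price of a shorter step. Throughout this section, fix $p>k$, $L>0$, $\mathbf c\in\mathbb R^n$ and $\mathbf x\in\operatorname{dom}h$, and let $S=I_1(\mathbf x)$. Define

$$q_L(\mathbf y)=\langle\mathbf c,\mathbf y-\mathbf x\rangle+\frac L2\|\mathbf y-\mathbf x\|^2+\psi(\mathbf{Ay})-\psi(\mathbf{Ax}).$$

Completing the square shows that $\mathbf x\in\mathrm{prox}_{h/L}(\mathbf x-\mathbf c/L)$ if and only if

$$q_L(\mathbf y)+\lambda(|I_1(\mathbf y)|-|S|)\ge0\quad\text{for all }\mathbf y\in\operatorname{dom}h.\tag{3.1}$$

The local version of this condition is

$$q_L(\mathbf z)+\lambda(|T|-|S|)\ge0\quad\text{for all }T\in\mathcal N_p(S),\ \mathbf z\in X(T).\tag{3.2}$$

The first lemma replaces the free groups, the penalty and the bound $s$ by a single convex function of the net number of entering coupled groups. For $\mathbf y\in B$, let $\hat{\mathbf y}\in B$ agree with $\mathbf y$ on the coupled groups and with $\mathbf x$ on the free groups. Note that $\mathbf A\hat{\mathbf y}=\mathbf{Ay}$.

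**Lemma 3.1** (elimination of the free groups)**.** *Suppose that (3.2) holds. There is a convex nondecreasing function $\Phi:\mathbb R\to\mathbb R\cup\{\infty\}$ with $\Phi(0)=0$, which linearly interpolates its values at the integers and has the following properties.*

*(a) Let $I^*\subseteq S$ and $J^*\subseteq S^c$ each consist of at most $p$ coupled groups. If $\mathbf z\in X((S\setminus I^*)\cup J^*)$ agrees with $\mathbf x$ on the free groups, then*
$$q_L(\mathbf z)+\Phi(|J^*|-|I^*|)\ge0.$$

*(b) Let $\mathbf y\in\operatorname{dom}h$ and $L'\ge L$, and let $\sigma\ge0$ be an integer with $|I_1(\mathbf y)|+\sigma\le s$. Then*
$$q_{L'}(\mathbf y)+\lambda(|I_1(\mathbf y)|-|S|+\sigma)\ \ge\ q_{L'}(\hat{\mathbf y})+\Phi(|I_1(\hat{\mathbf y})|-|S|+\sigma).$$

*Proof.* Let $r=s-|S|$. The contribution of a free group $l$ to $q_L$ is

$$\varphi_l(\mathbf u)=\langle\mathbf c_l,\mathbf u-\mathbf x_l\rangle+\tfrac L2\|\mathbf u-\mathbf x_l\|^2.$$

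For free $i\in S$ and free $j\notin S$, define the switching costs

$$e_i=\varphi_i(\mathbf 0)-\lambda,\qquad e_j=\min_{\mathbf u\in D_j}\varphi_j(\mathbf u)+\lambda.$$

Applying (3.2) to changes in one or two free groups gives

$$\varphi_i\ge0\text{ on }D_i,\qquad e_i\ge0,\qquad e_i+e_j\ge0,\qquad e_j\ge0\text{ if }r>0.\tag{3.3}$$

Let $\mu_1\le\mu_2\le\cdots$ consist of $r$ zeros, then the numbers $e_i$, and then $\infty$ repeated. Let $\pi_1\ge\pi_2\ge\cdots$ consist of the positive numbers among the $-e_j$, followed by zeros. By (3.3), $\pi_1\le\mu_1$. For integers $\nu\ge0$, set

$$\Phi(\nu)=\lambda\nu+\sum_{l=1}^\nu\mu_l,\qquad\Phi(-\nu)=-\lambda\nu-\sum_{l=1}^\nu\pi_l,$$

and interpolate linearly, with $\Phi=\infty$ beyond the last integer at which it is finite. The successive slopes $\dots,\lambda+\pi_2,\lambda+\pi_1,\lambda+\mu_1,\lambda+\mu_2,\dots$ are nonnegative and nondecreasing. Thus $\Phi$ is convex and nondecreasing.

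(a) Let $\nu=|J^*|-|I^*|$. We may assume that $\Phi(\nu)<\infty$. If $\nu\ge0$, modify $\mathbf z$ by switching off the $\max\{\nu-r,0\}$ free groups that supply $\mu_{r+1},\dots,\mu_\nu$. If $\nu<0$, switch on the free groups that supply the positive terms among $\pi_1,\dots,\pi_{-\nu}$, each at a minimizer of its $\varphi_j$.

In both cases the resulting index set $T$ satisfies $|T|\le s$ and $\Delta(S,T)\le\max\{|I^*|,|J^*|\}\le p$. For the modified vector, the left side of (3.2) equals $q_L(\mathbf z)+\Phi(\nu)$.

(b) Let $\nu=|I_1(\hat{\mathbf y})|-|S|+\sigma$. Let $I_0$ and $J_0$ be the sets of free groups that leave and enter the support when $\mathbf x$ is replaced by $\mathbf y$. The bound on $|I_1(\mathbf y)|$ reads $|I_0|-|J_0|\ge\nu-r$. Since $L'\ge L$ and $\varphi_i\ge0$ on $D_i$ for free $i\in S$, it suffices to show that

$$e(I_0)+e(J_0)\ge\Phi(\nu)-\lambda\nu.$$

Remove pairs $(i,j)\in I_0\times J_0$ until one of the sets is empty. By (3.3), this does not increase the left side.

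If $J_0$ is now empty, then $|I_0|\ge\nu-r$, and the inequality follows from $e_i\ge0$ and the definition of $\Phi$. Otherwise $I_0$ is empty and $1\le|J_0|\le r-\nu$. For $r>0$, the left side is then nonnegative and the right side is zero. For $r=0$, the left side is at least $-\pi_1-\dots-\pi_{-\nu}$, which is the right side. □

The next lemma shrinks a move by a factor $t$, dilates its entering groups by a factor $\rho$, and rounds the result.

**Lemma 3.2** (shrinking a move)**.** *Suppose that (3.2) holds. Let $\mathbf y\in B$ agree with $\mathbf x$ on the free groups, with $\psi(\mathbf{Ay})<\infty$. Put*

$$I=S\setminus I_1(\mathbf y),\quad J=I_1(\mathbf y)\setminus S,\quad a=|I|,\quad b=|J|,\quad w_l=\|\mathbf y_l-\mathbf x_l\|^2.$$

*Let $t\in(0,1]$ and $\rho\ge1$ satisfy $ta\le p$, $\,tb\le\rho(p-k)$, and $\rho\mathbf y_j\in D_j$ for all $j\in J$. Then*

$$t\Big[q_L(\mathbf y)+(\rho-1)\frac L2w(J)\Big]+\Phi\Big(\frac{tb}\rho-ta+k\Big)\ge0.\tag{3.4}$$

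*Proof.* For $\boldsymbol\xi\in[0,1]^{I\cup J}$, define $\mathbf z(\boldsymbol\xi)$ by

$$\mathbf z(\boldsymbol\xi)_l=\begin{cases}(1-\xi_l)\mathbf x_l,&l\in I,\\ \rho\,\xi_l\,\mathbf y_l,&l\in J,\\ \mathbf x_l+t(\mathbf y_l-\mathbf x_l),&\text{otherwise.}\end{cases}$$

Let $\bar{\boldsymbol\xi}$ equal $t$ on $I$ and $t/\rho$ on $J$, so that $\mathbf z(\bar{\boldsymbol\xi})=\mathbf x+t(\mathbf y-\mathbf x)$. The map $\boldsymbol\xi\mapsto\mathbf{Az}(\boldsymbol\xi)$ is affine, and its linear part $\mathbf V$ has rank at most $k$. Define the affine function

$$\Lambda(\boldsymbol\xi)=\langle\mathbf c,\mathbf z(\boldsymbol\xi)-\mathbf x\rangle+\frac L2\Big(\sum_{i\in I}\xi_iw_i+\rho^2\sum_{j\in J}\xi_jw_j+t\sum_{l\notin I\cup J}w_l\Big)+t\big(\psi(\mathbf{Ay})-\psi(\mathbf{Ax})\big).$$

Its value at $\bar{\boldsymbol\xi}$ is the first term of (3.4). If $\mathbf V\boldsymbol\xi=\mathbf V\bar{\boldsymbol\xi}$, then $\mathbf{Az}(\boldsymbol\xi)=(1-t)\mathbf{Ax}+t\mathbf{Ay}$. In that case, the convexity of $\psi$ and the inequalities $\xi_l^2\le\xi_l$ and $t^2\le t$ give

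$$q_L(\mathbf z(\boldsymbol\xi))\le\Lambda(\boldsymbol\xi).\tag{3.5}$$

The argument of $\Phi$ in (3.4) is $\bar\nu=\nu(\bar{\boldsymbol\xi})$, and we may assume that $\Phi(\bar\nu)<\infty$. On $[\lfloor\bar\nu\rfloor,\lceil\bar\nu\rceil]$, the function $\Phi$ then coincides with an affine function $\tilde\Phi$. Apply Lemma 2.1 with $\chi=\Lambda+\tilde\Phi\circ\nu$ to obtain $\boldsymbol\xi$, $I^*$ and $J^*$.

The coupled sets $D_l$ are convex and contain $\mathbf 0$. Hence $\mathbf z(\boldsymbol\xi)\in X((S\setminus I^*)\cup J^*)$, and this vector agrees with $\mathbf x$ on the free groups. Consequently,

$$\begin{aligned}0&\le q_L(\mathbf z(\boldsymbol\xi))+\Phi(|J^*|-|I^*|)&&[\text{Lemma 3.1(a)}]\\&\le\Lambda(\boldsymbol\xi)+\Phi(\nu(\boldsymbol\xi))&&[(3.5),\ \Phi\text{ nondecreasing}]\\&\le\Lambda(\bar{\boldsymbol\xi})+\Phi(\bar\nu).&&[\chi(\boldsymbol\xi)\le\chi(\bar{\boldsymbol\xi})]\end{aligned}$$

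This is (3.4). □

Dilation will absorb the term $+k$ in (3.4) when at least as many groups enter as leave. For the opposite case we need a bound on the benefit of releasing one group.

**Lemma 3.3** (releasing one group)**.** *Suppose that (3.2) holds and that $D_i$ is a convex cone for every coupled $i$. Let $\gamma=-\Phi(-1)\ge0$. Then every set $I\subseteq S$ of coupled groups satisfies*

$$(|I|-k)\,\gamma\le\frac L2\sum_{i\in I}\|\mathbf x_i\|^2.$$

*Proof.* For $i\in I$, let $\mathbf n^i\in\mathbb R^n$ equal $\mathbf x_i/\|\mathbf x_i\|$ on $G_i$ and zero elsewhere. These vectors are orthonormal. Let $U$ be the intersection of their span with $\ker\mathbf A$, and let $\mathbf P$ be the orthogonal projector onto $U$. The numbers $\tau_i=\|\mathbf{Pn}^i\|^2$ satisfy

$$\sum_{i\in I}\tau_i=\dim U\ge|I|-k.$$

For $\mathbf d\in U$ and small $|\varepsilon|$, we have $\mathbf x+\varepsilon\mathbf d\in X(S)$. Thus (3.2) with $T=S$ forces $\langle\mathbf c,\mathbf d\rangle=0$, and so $q_L(\mathbf x+\mathbf d)=\frac L2\|\mathbf d\|^2$ on $U$.

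Fix $i$ with $\tau_i>0$, and let $\mathbf d=-(\|\mathbf x_i\|/\tau_i)\mathbf{Pn}^i$. Then $\|\mathbf d\|^2=\|\mathbf x_i\|^2/\tau_i$, and $\mathbf d_l=-\alpha_l\mathbf x_l$ for $l\in I$, with scalars $\alpha_l$ and $\alpha_i=1$. Put $\alpha=\max_{l\in I}\alpha_l\ge1$. Every group of $\mathbf x+\mathbf d/\alpha$ is a nonnegative multiple of the corresponding group of $\mathbf x$, and at least one group in $I$ vanishes. Lemma 3.1(a), with $|I^*|=1$ and $J^*=\emptyset$, gives

$$\gamma\le q_L(\mathbf x+\mathbf d/\alpha)\le\frac{L\|\mathbf x_i\|^2}{2\tau_i}.$$

Hence $\tau_i\gamma\le\frac L2\|\mathbf x_i\|^2$ for all $i\in I$, and summing over $I$ proves the claim. □

We can now pass from the local condition to a global one.

**Theorem 3.4** (local $\Rightarrow$ global)**.** *Let $p>k$, and suppose that (3.2) holds.*

*(a) If $D_i$ is a convex cone for every coupled $i$, then*
$$\mathbf x\in\mathrm{prox}_{\frac1{\theta L}h}\Big(\mathbf x-\frac1{\theta L}\mathbf c\Big).$$

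*(b) Without the cone assumption, let $\mathbf y\in\operatorname{dom}h$ and $\sigma=\lceil(\theta-1)\Delta(S,I_1(\mathbf y))\rceil$. If $|I_1(\mathbf y)|+\sigma\le s$, then*
$$q_L(\mathbf y)+\lambda(|I_1(\mathbf y)|-|S|+\sigma)\ge0.$$

*Proof.* Fix $\mathbf y\in\operatorname{dom}h$, and use the notation $I,J,a,b,w$ of Lemma 3.2 for the vector $\hat{\mathbf y}$. By (3.1) and Lemma 3.1(b), the two parts follow, respectively, from

$$q_{\theta L}(\hat{\mathbf y})+\Phi(b-a)\ge0,\tag{3.6}$$

$$q_L(\hat{\mathbf y})+\Phi(b-a+\sigma)\ge0.\tag{3.7}$$

Let $N=\max\{a,b\}$. If $N\le p$, both inequalities follow from Lemma 3.1(a), since $q_{\theta L}\ge q_L$ and $\Phi$ is nondecreasing. Assume from now on that $N>p$. We will use the inequality $\Phi(\beta\nu)\le\beta\Phi(\nu)$ for $\beta\in(0,1]$, which holds because $\Phi$ is convex and $\Phi(0)=0$.

To prove (3.7), apply Lemma 3.2 with $\rho=1$ and $t=(p-k)/N$. The argument of $\Phi$ in (3.4) is

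$$t\big(b-a+(\theta-1)N\big)\le t(b-a+\sigma).$$

The last term of (3.4) is therefore at most $t\,\Phi(b-a+\sigma)$, and division by $t$ gives (3.7).

To prove (3.6), apply Lemma 3.2 with $\rho=\theta$ and $t=p/N$, which the cone assumption permits. Note that

$$q_{\theta L}(\hat{\mathbf y})\ge q_L(\hat{\mathbf y})+(\theta-1)\frac L2\big(w(I)+w(J)\big).\tag{3.8}$$

If $b\ge a$, then $tb=p$, and the argument of $\Phi$ in (3.4) is $p-ta=t(b-a)$. Dividing (3.4) by $t$ and using (3.8) gives (3.6).

If $a>b$, then $ta=p$, and the argument is $(t/\theta)(b-a)$. Therefore

$$q_L(\hat{\mathbf y})+(\theta-1)\frac L2w(J)+\frac1\theta\Phi(b-a)\ge0.\tag{3.9}$$

By the convexity of $\Phi$, Lemma 3.3 and $a>p>k$,

$$-\Phi(b-a)\le(a-b)\gamma\le\frac a{a-k}\cdot\frac L2w(I)\le\theta\,\frac L2w(I).$$

Multiplying by $1-1/\theta$ and rearranging yields

$$\frac1\theta\Phi(b-a)\le\Phi(b-a)+(\theta-1)\frac L2w(I).$$

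Substituting this into (3.9) and using (3.8) gives (3.6). □

## 4 Necessary Optimality Conditions

From now on, the function $q_L$ at a point $\mathbf x$ is formed with $\mathbf c=\nabla f(\mathbf x)$, and $S=I_1(\mathbf x)$.

### 4.1 $L$-stationarity

**Definition 4.1** ($L$-stationarity)**.** For $L>0$, a point $\mathbf x\in\operatorname{dom}h$ is **$L$-stationary** if $\mathbf x\in\mathrm{prox}_{h/L}\big(\mathbf x-\frac1L\nabla f(\mathbf x)\big)$.

This is condition (3.1), so it becomes weaker as $L$ grows. If $\nabla f$ is $L_f$-Lipschitz and $L\ge L_f$, then the left side of (3.1) is at least $F(\mathbf y)-F(\mathbf x)$. Optimal solutions are therefore $L$-stationary for such $L$.

### 4.2 Coordinate based conditions

As in [7], we use an oracle for the problem restricted to an index set. For $|T|\le s$, let $\mathcal O(T)$ be the set of minimizers of $f(\mathbf y)+\psi(\mathbf{Ay})$ over $X(T)\cap\operatorname{dom}h$. We assume that a minimizer exists whenever this set is nonempty. A point $\mathbf x\in\operatorname{dom}h$ is *group support optimal* (GSO) if $\mathbf x\in\mathcal O(I_1(\mathbf x))$.

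The *score* of $T$ at $\mathbf x$ is

$$\Omega_L(T)=\min_{\mathbf z\in X(T)}q_L(\mathbf z)+\lambda(|T|-|S|).$$

The minimum, possibly $\infty$, is attained because $q_L$ is closed and coercive and $X(T)$ is closed. Also, $\Omega_L(S)\le0$.

**Definition 4.2** (coordinate-wise optimality of order $p$)**.** Let $\mathbf x$ be a GSO point.

- It is a **$p$-CWO point** if $F(\mathbf x)\le F(\mathbf x^+)$ for all $T\in\mathcal N_p(S)$ and all $\mathbf x^+\in\mathcal O(T)$.
- It is an **$(L,p)$-PCWO point** if $F(\mathbf x)\le F(\mathbf x^+)$ for some minimizer $T$ of $\Omega_L$ over $\mathcal N_p(S)$ and some $\mathbf x^+\in\mathcal O(T)$.

The partial condition (PCWO) thus compares $\mathbf x$ with a single point.

**Theorem 4.3** (optimality $\Rightarrow$ $p$-CWO $\Rightarrow$ $(L,p)$-PCWO)**.** *Every optimal solution of (P) is a $p$-CWO point. Every $p$-CWO point is an $(L,p)$-PCWO point for all $L>0$.*

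*Proof.* No point of $X(S)$ has more active groups than $\mathbf x$. An optimal $\mathbf x$ is therefore GSO, and hence $p$-CWO. For the second claim, a minimizer $T$ of $\Omega_L$ has a finite score, so $\mathcal O(T)\ne\emptyset$. □

**Lemma 4.4.** *Let $\mathbf x$ be a GSO point, and let $L>0$ satisfy $L\ge L_f^{(p)}$. If $T\in\mathcal N_p(S)$ and $\mathbf x^+\in\mathcal O(T)$, then $F(\mathbf x^+)\le F(\mathbf x)+\Omega_L(T)$.*

*Proof.* Let $i\in S$ be free and let $\mathbf u\in D_i$. Replacing $\mathbf x_i$ by $\mathbf u$ gives a point of $X(S)$ with the same image under $\mathbf A$. Since $\mathbf x$ is GSO, the value of $f$ does not decrease, and (2.1) gives

$$\langle\nabla f(\mathbf x)_i,\mathbf u-\mathbf x_i\rangle+\tfrac L2\|\mathbf u-\mathbf x_i\|^2\ge0.$$

We may therefore choose a minimizer $\mathbf z$ of $q_L$ over $X(T)$ with $\mathbf z_i=\mathbf x_i$ for all free $i\in S\cap T$. It lies in $\operatorname{dom}h$ and differs from $\mathbf x$ in at most $2p$ free groups. By the definition of $\mathcal O(T)$ and (2.1),

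$$F(\mathbf x^+)\le f(\mathbf z)+\psi(\mathbf{Az})+\lambda|T|\le F(\mathbf x)+\Omega_L(T).\qquad\square$$

The following theorem is our main result.

**Theorem 4.5** ($(L,p)$-PCWO $\Rightarrow$ $\frac p{p-k}L$-stationarity)**.** *Let $p>k$, and let $L>0$ satisfy $L\ge L_f^{(p)}$. Let $\mathbf x$ be an $(L,p)$-PCWO point of (P).*

*(a) If $D_i$ is a convex cone for every coupled $i$, then $\mathbf x$ is a $\frac p{p-k}L$-stationary point of (P).*

*(b) Without the cone assumption, let $\mathbf y\in\operatorname{dom}h$ and $\sigma=\big\lceil\frac k{p-k}\Delta(I_1(\mathbf x),I_1(\mathbf y))\big\rceil$. If $|I_1(\mathbf y)|+\sigma\le s$, then*
$$h(\mathbf x)\le h(\mathbf y)+\lambda\sigma+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\frac L2\|\mathbf y-\mathbf x\|^2.$$

*Proof.* Let $T$ and $\mathbf x^+$ be as in Definition 4.2. By Lemma 4.4, $\Omega_L(T)\ge F(\mathbf x^+)-F(\mathbf x)\ge0$. Since $T$ minimizes $\Omega_L$ over $\mathcal N_p(S)$, condition (3.2) holds. Both parts now follow from Theorem 3.4. □

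**Remark 4.6** (the separable case)**.** Let $\mathbf A=\mathbf 0$, $p=1$ and $L\ge L_f^G$. Put $\mathbf v=\mathbf x-\frac1L\nabla f(\mathbf x)$ and $\omega_l=\|\mathbf v_l\|^2-\operatorname{dist}^2(\mathbf v_l,D_l)$. At a GSO point, the first step in the proof of Lemma 4.4 shows that $\mathbf x_l$ is a projection of $\mathbf v_l$ onto $D_l$ for every $l\in S$. Hence

$$\Omega_L(T)=\lambda(|T|-|S|)+\tfrac L2\big(\omega(S)-\omega(T)\big).$$

Let $i$ minimize $\omega_l$ on $S$, and let $j$ maximize it outside $S$. The least score over $\mathcal N_1(S)$ is attained by keeping $S$, removing $i$, adding $j$, or swapping the two. The last three are the moves tested in [7, Definition 4.12]. (For $s=m$ the swap is omitted there. Its score is then the sum of the scores of the other two tested moves, which are nonnegative by Lemma 4.4.)

An $L$-PCWO point in the sense of [7] is thus $(L,1)$-PCWO. Since $k=0$ and no group is coupled, Theorem 4.5(a) contains [7, Theorem 4.16] with the same constant. It also removes the convexity of the sets $D_i$, and so covers the double-sparsity model of [7, Example 1.3].

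Applied to the proximal problem itself, Theorem 4.5 shows that local solutions are nearly optimal.

**Corollary 4.7** (approximate proximal mapping)**.** *Suppose that $f(\mathbf x)=\frac12\|\mathbf x-\mathbf v\|^2$, $\psi\ge0$, the coupled sets $D_i$ are convex cones, and $p>2k$. Then every $p$-CWO point $\mathbf x$ satisfies*

$$F(\mathbf x)\le\Big(\frac p{p-2k}\Big)^2\min F.$$

*Proof.* Let $\mathbf y$ be optimal. By Theorems 4.3 and 4.5, $\mathbf x$ is $\theta$-stationary. Since $F\ge f$, the triangle inequality through $\mathbf v$ gives

$$F(\mathbf x)-F(\mathbf y)\le\frac{\theta-1}2\|\mathbf y-\mathbf x\|^2\le(\theta-1)\Big(\sqrt{F(\mathbf x)}+\sqrt{F(\mathbf y)}\Big)^2.$$

Hence $(2-\theta)\sqrt{F(\mathbf x)}\le\theta\sqrt{F(\mathbf y)}$, and $\theta/(2-\theta)=p/(p-2k)$. □

## 5 Methods

The proximal gradient method would have to solve an NP-hard problem at every step. The following extension of the partial group coordinate descent method of [7] reaches one of its fixed points without evaluating $\mathrm{prox}_{h/L}$.

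**Algorithm 1: partial group coordinate descent of order $p$**

**Input:** $L>0$, $p>k$, $\mathbf x^0\in\operatorname{dom}h$.

1. Choose $\mathbf x\in\mathcal O(I_1(\mathbf x^0))$.
2. Choose a minimizer $T$ of $\Omega_L$ over $\mathcal N_p(I_1(\mathbf x))$, and a point $\mathbf x^+\in\mathcal O(T)$.
3. If $F(\mathbf x^+)<F(\mathbf x)$, set $\mathbf x\leftarrow\mathbf x^+$ and go to step 2. Otherwise return $\mathbf x$.

An iteration makes one oracle call and evaluates at most $(m+1)^{2p}$ scores. Each score requires projections onto the free sets $D_i$ and one strongly convex program in the coupled groups.

**Theorem 5.1.** *Algorithm 1 stops after finitely many iterations at an $(L,p)$-PCWO point. If $L\ge L_f^{(p)}$ and the coupled sets $D_i$ are convex cones, then this point is $\frac p{p-k}L$-stationary.*

*Proof.* If $\mathbf x^+\in\mathcal O(T)$, then $\mathbf 0\in D_i$ for all $i\in T\setminus I_1(\mathbf x^+)$. Thus $X(I_1(\mathbf x^+))\subseteq X(T)$, and $\mathbf x^+$ is GSO. The value of $F$ at a GSO point depends only on its support, so no support is visited twice. The stopping rule gives the PCWO property, and Theorem 4.5(a) gives the rest. □

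## 6 Illustrations of Sharpness

### 6.1 The Factor $p/(p-k)$

Consider singleton groups, variables $(\mathbf u,\mathbf v)\in\mathbb R^k\times\mathbb R^M$, and the rank-$k$ system

$$u_l=\frac1M\sum_{j=1}^Mv_j,\qquad l=1,\dots,k.\tag{6.1}$$

**Theorem 6.1** (sharpness)**.** *Let $k\ge0$, $p\ge1$ and $L>0$. Suppose that either $p\le k$, or $p>k$ and $L<p/(p-k)$. Then some instance of (P) with $\operatorname{rank}\mathbf A=k$, $D_i=\mathbb R$ and $\nabla^2f=\mathbf I$ has a $p$-CWO point that is not $L$-stationary.*

*Proof.* Impose (6.1), and take

$$s=M+k,\qquad f(\mathbf u,\mathbf v)=\tfrac12\|\mathbf u\|^2+\tfrac12\|\mathbf v-\mathbf 1\|^2,\qquad\lambda=\frac{\max\{p-k,0\}}{2p}.$$

Let $\mathbf y=(\mathbf u,\mathbf v)$ be feasible with at most $p$ nonzero entries. If $\sum_jv_j=0$, then $f(\mathbf y)\ge f(\mathbf 0)$. Otherwise all $u_l$ are nonzero, so $p>k$ and $\mathbf v$ has $N\le p-k$ nonzero entries. In that case,

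$$F(\mathbf y)-F(\mathbf 0)\ge-\frac N2+\lambda(N+k)=\frac{k(p-k-N)}{2p}\ge0.$$

Thus $\mathbf 0$ is a $p$-CWO point. At the feasible point $\mathbf y=\frac1L\mathbf 1$, the left side of (3.1) equals

$$\lambda(M+k)-\frac{M-k}{2L}.$$

Since $2\lambda L<1$, this is negative for large $M$. □

The factor is also sharp without a penalty. Let $\lambda_0$ be the value of $\lambda$ above. Set $\lambda=0$, keep $s=M+k$, and append $M+k$ free variables $z_i$ with $D_i=\{\varepsilon\}$, adding $-(\lambda_0/\varepsilon)\sum_iz_i$ to $f$. At the point $(\mathbf 0,\mathbf 0,\varepsilon\mathbf 1)$, each entering variable displaces one $z_i$ at cost $\lambda_0$, so the point is $p$-CWO. The competitor $(\frac1L\mathbf 1,\frac1L\mathbf 1,\mathbf 0)$ gives the negative value above plus $\frac L2(M+k)\varepsilon^2$, and so violates (3.1) for small $\varepsilon>0$. We do not determine the best factor for the subclass in which $\lambda=0$ and the free sets are cones as well.

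### 6.2 The Assumptions on the Coupled Groups

**Example 6.2** (bounded coupled groups)**.** Let $p>k\ge1$. Impose (6.1), and take $D_i=[0,1]$, $f=-\sum_jv_j$, $\lambda=1/\theta$, and $s$ large. A nonzero feasible point with at most $p$ nonzero entries has $N\le p-k$ of them in $\mathbf v$, and its value is at least $-N+\lambda(N+k)\ge0$. Hence $\mathbf 0$ is a $p$-CWO point. At $\mathbf y=\mathbf 1$, the left side of (3.1) is

$$-M+\Big(\lambda+\frac L2\Big)(M+k),$$

which is negative for large $M$ and all small $L$. Since $L_f=0$, Theorem 4.5(a) fails for boxes with any factor in place of $\theta$.

Letting $L\to0$ also shows that the inequality of Theorem 4.5(b) requires $\sigma\ge(\theta-1)M-k$, while $\Delta=M+k$. The coefficient $k/(p-k)$ in that part is therefore best possible.

If instead $D_i=\{1\}$ and $\lambda=0$, then the only feasible points are $\mathbf 0$ and $\mathbf 1$. For $M>p$, the origin is a $p$-CWO point at which the inequality of part (b) fails for small $L$, whatever $\sigma$ is. So the assumption $\mathbf 0\in D_i$ cannot be dropped.

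**Example 6.3** ($L_f^G$ does not suffice under coupling)**.** Let $(u,\mathbf v)\in\mathbb R\times\mathbb R^M$ with $M\ge2$. Take singleton groups, $D_i=\mathbb R$, $\lambda=1$ and $s=M+1$. Impose $\sqrt M\,u=\sum_j(v_j-2)$, and let

$$f(u,\mathbf v)=-\sqrt{2M}\,u+\frac12\Big(\sum_j(v_j-2)\Big)^2+\frac12\sum_j(v_j-2)^2.$$

Here $L_f^G=3$. On the feasible set, the first two terms sum to $-\sqrt{2M}\,u+\frac M2u^2$, which is at least $-1$ and vanishes at $u=0$. Together with the penalty on $u$, they are therefore nonnegative. Each $v_j$ contributes at least $1$ through the last term and the penalty. Hence $\mathbf x^*=(0,2\cdot\mathbf 1)$, with value $M$, is optimal.

For $\tau>0$, at the feasible point $\big(\tau,(2+\tau/\sqrt M)\mathbf 1\big)$, the left side of (3.1) is $1-\sqrt{2M}\,\tau+L\tau^2$. Thus $\mathbf x^*$ is $L$-stationary only if $L\ge M/2$. With one coupling equation, no fixed multiple of $L_f^G$ can replace the constant of (2.1), even for optimal solutions.
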